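\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ren}{\mathbb{R}^n}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On existence of solutions to difference-of-convex minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the degrees of a nonconvex polynomial problem guarantee that it has a solution. Write the objective and each of the $m$ nonlinear constraints as a difference $g_i-h_i$ of convex polynomials in $n$ variables. Let $P$ and $Q$ contain the degrees, larger than one, that the $g_i$ and the $h_i$ have along lines. For $n\ge2$ and $m\ge1$, we prove that all such problems with a finite optimal value have a solution if and only if no product of elements of $P$ equals a product of elements of $Q$, with at most $\min\{n,m+1\}$ factors on each side. For instance, convex quadratic constraints can be combined with any number of reverse convex constraints given by sixth powers, whereas fourth or eighth powers can destroy existence. No coercivity, boundedness or regularity is assumed. The criterion holds for nonpolynomial functions with real growth exponents, and it remains sufficient for mixed-integer problems with rational data. We also give exact criteria for the cases of linear constraints and of convex constraints.
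\end{abstract}

\noindent\textbf{Keywords:} Existence of Solutions, Nonconvex Problems, Difference of Convex Polynomials, Frank--Wolfe Theorem, Retractive Directions

\section{Introduction}\label{sec-intro}

We ask which kinds of nonconvex constraints can be combined without losing the existence of solutions. The model for such results is the theorem in~\cite{FW}, by which a quadratic function attains a finite infimum on a polyhedron. The same is true for cubic functions~\cite{ABS}, and it fails for quartic ones. With a quadratic objective, one convex quadratic constraint can be added, but two cannot~\cite{LZ}. Recently, the work in~\cite{LLP} allowed the single constraint to be any convex polynomial, as conjectured in~\cite{BK}.

For an arbitrary number of nonlinear constraints, the known results that need no further hypothesis concern constraints that all curve the same way. Convex polynomial problems are treated in~\cite{BM,BK}, convex sets without asymptotes in~\cite{MNS}, and reverse convex constraints in~\cite{BT,Ob}. For general polynomial problems there are results under nondegeneracy at infinity~\cite{DHP}, and criteria that require the tangency variety of the given problem~\cite{LeeLeePham}. Deciding whether a given polynomial problem has a solution is strongly NP-hard~\cite{AZ}.

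A general approach to existence uses asymptotic directions~\cite{AT,BT}. Our starting point is the work of Rele and Nedi\'c~\cite{RN}, which seeks necessary and sufficient conditions for nonconvex problems, and for polynomial inequality constraints in particular. Under a decay assumption, it shows that a solution exists if every asymptotic direction common to the objective and the constraint set is retractive for both. That condition is also asserted there to be necessary, which is not the case: the function $x_1^2$ attains its minimum on $\{x\in\re^2\mid x_1^2\le x_2\}$, while the common direction $(0,1)$ is not retractive for this set.

In fact, the cones of the constraints cannot decide our question. The sets
\[S_4=\{(s,t)\mid s^2\le t\le s^4\},\qquad S_6=\{(s,t)\mid s^2\le t\le s^6\}\]
have the same asymptotic cone, and neither has a nonzero retractive direction. We will see that a linear function attains a finite infimum under any number of constraints $M_ix+z_i\in S_6$, and that this fails for $S_4$. The reason is that $4$ is a power of $2$, while no power of $6$ is.

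Every polynomial is a difference of convex polynomials (see~\cite{AH}). We show that existence is governed by the multiplicative relations between the degrees of the two parts. The contributions are as follows.

\noindent
(1)~We prove existence for problems with any number of nonconvex constraints of power growth, provided that the growth exponents satisfy no multiplicative relation (Theorem~\ref{thm-main}). Integer variables are allowed. The proof retracts a minimizing sequence by changing the relative rates at which it diverges in several directions.

\noindent
(2)~We show that every relation produces a problem without a solution, with the smallest possible numbers of variables and constraints (Theorem~\ref{thm-nec}). For polynomials this yields the necessary and sufficient condition stated in the abstract (Theorem~\ref{thm-dc}).

\noindent
(3)~We give the corresponding exact condition for a nonconvex polynomial objective under convex constraints (Theorem~\ref{thm-convex}). Here the degree two is exceptional, and the result that handles it (Theorem~\ref{thm-two}) extends the theorem of~\cite{LLP} to objectives of arbitrary degree.

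Throughout, necessity refers to the class of all problems with the given exponents. An individual problem may have a solution even though its exponents satisfy a relation.

Section~\ref{sec-notation} collects background material. Section~\ref{sec-type} introduces functions of power type, exponent relations and the levels of a sequence. Section~\ref{sec-main} contains the main results. Sections~\ref{sec-conv} and~\ref{sec-nonconv} treat polynomial problems with convex and with nonconvex constraints, respectively.

\section{Notation and Terminology}\label{sec-notation}

The Euclidean norm is denoted by $\|\cdot\|$. A \emph{form} is a linear function $\ren\to\re$, and a function is \emph{closed} if it is lower semicontinuous. A \emph{quadratic} is a polynomial of degree at most two. The letters $K$ and $c'$ denote positive constants that may change from line to line. A class of minimization problems has the \emph{attainment property} if each of its members with a finite optimal value has a solution.

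\subsection{Polyhedral Sets}

The asymptotic cone $X_\infty$ of a set $X$ consists of the limits $d=\lim x_k/t_k$ with $x_k\in X$ and $t_k\to+\infty$. As in~\cite{RN}, the direction $d$ is \emph{retractive} if, for every such sequence and every $\rho>0$, we have $x_k-\rho d\in X$ for all large $k$.

A polyhedron $C$ is given by finitely many inequalities $\lambda(x)\le\beta$, and we call these forms $\lambda$ its \emph{rows}. Every $d\in C_\infty$ is retractive, because each row either vanishes at $d$ or tends to $-\infty$ along the sequence. We use Hoffman's bound~\cite{Hof} in the following form. If an affine function $l$ has minimum $l_*$ on $C$, attained on the set $C_*$, then
\begin{equation}\label{eq-hoffman}
\operatorname{dist}(x,C_*)\le K\,(l(x)-l_*)\qquad\hbox{for all }x\in C.
\end{equation}

The next fact from parametric quadratic programming is known (cf.\ Claim~3.2 in~\cite{LLP}). It is needed only in Section~\ref{sec-conv}.

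\begin{lemma}\label{lem-qp}
Let $\theta$ be a quadratic, $C$ a polyhedron and $\pi$ a linear map. There are finitely many polyhedra $C_\alpha\subseteq\pi(C)$ and quadratics $\theta_\alpha$ with the following properties. For $y\in C_\alpha$, the function $\theta$ takes the value $\theta_\alpha(y)$ on the fiber $C\cap\pi^{-1}(y)$. If $\theta$ is bounded below on a nonempty fiber $C\cap\pi^{-1}(y)$, then its minimum there is $\min\{\theta_\alpha(y)\mid y\in C_\alpha\}$.
\end{lemma}

\begin{proof}
For a nonempty face $\alpha$ of $C$, let $N_\alpha$ be the space of vectors in $\ker\pi$ that are parallel to $\alpha$. Consider the affine set $E_\alpha=\{x\in\operatorname{aff}\alpha\mid\nabla\theta(x)\perp N_\alpha\}$. If $x,x'\in E_\alpha$ and $\pi(x)=\pi(x')$, then
\[\theta(x)-\theta(x')=\tfrac12\langle\nabla\theta(x)+\nabla\theta(x'),x-x'\rangle=0.\]
Hence $\theta=\theta_\alpha\circ\pi$ on $E_\alpha$ for a quadratic $\theta_\alpha$. Put $C_\alpha=\pi(\alpha\cap E_\alpha)$. If $\theta$ is bounded below on a nonempty fiber, it has a minimizer there by~\cite{FW}. This point lies in the relative interior of some face $\alpha$, and thus in $E_\alpha$.
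\end{proof}

\subsection{Graphs with Gains}

We consider finite directed graphs, with loops and parallel arcs allowed, in which every arc has a positive \emph{gain}. The gain of a walk is the product of the gains of its arcs. A \emph{cycle} is a nonempty closed walk that enters no vertex twice. The following is the multiplicative form of the classical criterion for the existence of potentials (see Chapter~8 of~\cite{Sch}).

\begin{lemma}\label{lem-graph}
If every cycle has gain larger than $1$, then there are numbers $\sigma_\nu>0$, one for each vertex, such that $\sigma_\nu<\gamma\sigma_\mu$ for every arc $\nu\to\mu$ of gain $\gamma$.
\end{lemma}

\begin{proof}
Multiply all gains by a number $\epsilon\in(0,1)$ so close to $1$ that every cycle still has gain at least $1$. Let $\sigma_\nu$ be the least new gain of a walk starting at $\nu$, where the empty walk has gain $1$. The minimum exists since deleting a cycle from a walk does not increase its gain. Then $\sigma_\nu\le\epsilon\gamma\sigma_\mu$ for every arc.
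\end{proof}

\section{Power Type, Exponent Relations, Levels of a Sequence}\label{sec-type}

We first define the functions that we work with (Subsection~\ref{ssec-type}) and the condition on their exponents (Subsection~\ref{ssec-rel}). We then describe how a sequence diverges with respect to finitely many forms (Subsection~\ref{ssec-levels}).

\subsection{Functions of Power Type}\label{ssec-type}

\begin{definition}\label{def-type}
Let $P,Q\subseteq(0,\infty)\setminus\{1\}$. A closed function $f:\ren\to\re$ has \emph{type} $(P,Q)$ if there are a form $\ell$, finitely many forms $a_j$ and $b_j$, exponents $p_j\in P$ and $q_j\in Q$, and a constant $c\in(0,1]$ such that $f(x)-\ell(x)$ is determined by the values $a_j(x)$, $b_j(x)$, and
\begin{equation}\label{eq-type}
cA-c^{-1}(1+B)\le f-\ell\le c^{-1}(1+A)-cB,
\end{equation}
where $A=\sum_j|a_j|^{p_j}$ and $B=\sum_j|b_j|^{q_j}$. Either sum may be empty. We call $\ell$, $a_j$ and $b_j$ the \emph{forms of $f$}.
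\end{definition}

We put $f^\up=A+\max\{\ell,0\}$ and $f^\dn=B+\max\{-\ell,0\}$. The individual powers and the maximum in each expression are its \emph{terms}. From~\eqref{eq-type} we obtain
\begin{equation}\label{eq-updown}
cf^\up-c^{-1}(1+f^\dn)\le f\le c^{-1}(1+f^\up)-cf^\dn .
\end{equation}

\begin{example}
The function $\|Mx-y\|^p-\|Nx-z\|^q+\ell(x)$ has type $(\{p\},\{q\})$ for all positive $p,q\ne1$. This remains true for arbitrary norms, and after adding any bounded closed function of $(Mx,Nx)$. \qed
\end{example}

For a convex polynomial $g$, we define its set of \emph{degrees along lines} by
\[D(g)=\{\deg_t g(td)\mid d\in\ren\}\cap[2,\infty).\]
This set consists of even integers. For example, $D(x_1^2+x_2^6-x_3)=\{2,6\}$, and $D(g)=\emptyset$ if $g$ is affine. The next lemma shows that convex polynomials are of power type. It is an analogue at infinity of the local decomposition of convex functions in~\cite{Schulz}. The subspaces in its proof and a version of part~(b) appear in~\cite{LLP}, and a quadratic lower bound is given in~\cite{SSW}.

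\begin{lemma}\label{lem-poly}
Let $g$ be a convex polynomial.
\begin{enumerate}
\item[(a)] The function $g$ has type $(D(g),\emptyset)$, and $g-\ell$ is a polynomial in the forms $a_j$. If $g$ has rational coefficients, then its forms can be chosen rational.
\item[(b)] We have $g=\theta+\psi$, where $\theta$ is a quadratic and $\psi$ is a polynomial in the forms $a_j$ with $p_j\ge4$. Moreover, $cA'-c^{-1}\le\psi\le c^{-1}(1+A')$ for $A'=\sum_{p_j\ge4}|a_j|^{p_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell=\langle\nabla g(0),\cdot\rangle$ and $\gamma=g-g(0)-\ell$, so that $\gamma\ge0$ and $\gamma(0)=0$. For $k\ge1$, let $V_k$ be the set of $d$ for which $\gamma(td)$ has degree at most $k$ in $t$. It is a subspace, since
\[0\le\gamma(t(d+d'))\le\tfrac12\gamma(2td)+\tfrac12\gamma(2td').\]
The function $\gamma$ vanishes on $V_1$. A finite convex function that is constant on a line is constant on all parallel lines, so $\gamma$ is invariant under translations by $V_1$.

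Choose a basis of $\ren$ by extending a basis of $V_1$ successively to $V_2,V_3,\ldots$. Let $e_1,\ldots,e_s$ be the basis vectors outside $V_1$, and let $a_1,\ldots,a_s$ be the corresponding coordinates. We may assume that $s\ge1$. Let $p_j\in D(g)$ be the degree of $\gamma(te_j)$. Then $\gamma(x)=\varphi(a(x))$ with $\varphi(a)=\gamma(\sum_ja_je_j)$, and by convexity
\begin{equation}\label{eq-upper}
0\le\varphi(a)\le s^{-1}\sum_j\gamma(sa_je_j)\le K(1+A),\qquad A=\sum_j|a_j|^{p_j}.
\end{equation}

For the lower bound, let $\delta_Ta=(T^{1/p_j}a_j)_j$, and give the monomial $a^\alpha$ the weight $\sum_j\alpha_j/p_j$. By~\eqref{eq-upper} we have $\varphi(\delta_Ta)=O(T)$ for every $a$, so all monomials of $\varphi$ have weight at most $1$. Hence $\varphi(\delta_Ta)/T$ converges as $T\to\infty$, uniformly on compact sets, to the part $\Phi$ of weight $1$. The polynomial $\Phi$ is convex and nonnegative, and $\Phi(0)=0$. Its zero set $Z$ is convex, and it is a subspace because a polynomial that vanishes on a segment vanishes on the whole line.

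Since $Z$ is invariant under the diagonal map $\delta_2$, it is spanned by eigenvectors of $\delta_2$. An eigenvector $a\ne0$ is supported on indices with a common value $p_j=k$. Then $d=\sum_ja_je_j$ lies in $V_k\setminus V_{k-1}$, and so $\Phi(a)=\lim_T\gamma(T^{1/k}d)/T>0$. Therefore $Z=\{0\}$. By the uniform convergence on the compact set $\{A=1\}$, we have $\varphi\ge c'A$ wherever $A$ is large enough. This proves~\eqref{eq-type}.

Now let $g$ be rational. It suffices to show that each $V_k$ is a rational subspace. We have $V_k=\ren$ for large $k$. Suppose that $V_k$ is rational and $k\ge2$. The homogeneous part $\gamma_k$ of degree $k$ is convex on $V_k$, where it is the limit of $\gamma(tx)/t^k$. Consequently
\[V_{k-1}=\{d\in V_k\mid\gamma_k(d)=0\}=\{d\in V_k\mid\langle\nabla\gamma_k(x),d\rangle=0\hbox{ for all }x\in V_k\},\]
which is given by rational linear equations.

(b) Split $a=(u,v)$, where $v$ collects the coordinates with $p_j=2$. Since all weights are at most $1$, we can write $\varphi=\varphi_2(v)+\sum_jv_j\chi_j(u)+\psi(u)$ with $\varphi_2$ homogeneous of degree two. By convexity in $u$, the matrix $\sum_jv_j\nabla^2\chi_j(u)+\nabla^2\psi(u)$ is positive semidefinite for every $v$. Thus each $\chi_j$ is affine. The bounds on $\psi(u)=\varphi(u,0)$ follow from~(a).
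\end{proof}

In particular, a difference $g-h$ of convex polynomials has type $(D(g),D(h))$.

\subsection{Exponent Relations}\label{ssec-rel}

\begin{definition}\label{def-rel}
Let $f_i$ have type $(P_i,Q_i)$ for $i=0,\ldots,m$. An \emph{exponent relation} consists of a nonempty set $I\subseteq\{0,\ldots,m\}$ and pairs
\[(p_i,q_i)\in(P_i\cup\{1\})\times(Q_i\cup\{1\}),\qquad(p_i,q_i)\ne(1,1),\qquad i\in I,\]
such that $\prod_{i\in I}p_i=\prod_{i\in I}q_i$. Its \emph{length} is $|I|$.
\end{definition}

We denote by $L(P,Q)$ the least length of an exponent relation among arbitrarily many functions of type $(P,Q)$, with $L(P,Q)=\infty$ if there is none. If all exponents exceed $1$, then padding the shorter product with ones shows that
\begin{equation}\label{eq-L}
L(P,Q)=\min\{\max\{r,s\}\mid p_1\cdots p_r=q_1\cdots q_s,\ r,s\ge1,\ p_j\in P,\ q_j\in Q\}.
\end{equation}
Factors may be repeated. For example, $L(\{2\},\{2^k\})=k$ and $L(\{2,12\},\{4,6\})=2$, while $L(\{2,4\},\{6\})=\infty$.

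\subsection{Levels of a Sequence}\label{ssec-levels}

An asymptotic direction records only the fastest motion of a sequence, and we need the slower motions as well. Decompositions of this kind are familiar, for instance from~\cite{DST}.

\begin{lemma}\label{lem-levels}
Let $\Lambda$ be a finite set of forms and let $\{x_k\}\subset\ren$. After passing to a subsequence, there are a partition $\Lambda=\Lambda_0\cup\cdots\cup\Lambda_r$ with $0\le r\le n$, sequences $t_{\nu,k}\to+\infty$ and vectors $d_\nu$, for $\nu=1,\ldots,r$, such that:
\begin{enumerate}
\item[(a)] the forms in $\Lambda_0$ are bounded along $\{x_k\}$, and $t_{\nu,k}/t_{\nu+1,k}\to0$ for $1\le\nu<r$;
\item[(b)] for $\lambda\in\Lambda_\nu$ with $\nu\ge1$, the ratio $\lambda(x_k)/t_{\nu,k}$ has a finite nonzero limit, and $\lambda(d_\nu)$ is nonzero with the same sign;
\item[(c)] $\lambda(d_\nu)=0$ for $\lambda\in\Lambda_\mu$ with $\mu<\nu$.
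\end{enumerate}
If the forms are rational, then we can take $d_\nu\in\mathbb Z^n$.
\end{lemma}

We say that the forms in $\Lambda_\nu$ have \emph{level} $\nu$. The set $\Lambda_0$ may be empty.

\begin{proof}
Pass to a subsequence along which each form is bounded or tends to $\pm\infty$, and along which $|\lambda(x_k)/\lambda'(x_k)|$ converges in $[0,\infty]$ for any two unbounded forms. Group together the unbounded forms whose ratios have finite nonzero limits, and order the groups by growth. Let $t_{\nu,k}=|\lambda(x_k)|$ for one $\lambda\in\Lambda_\nu$.

The images of $x_k/t_{\nu,k}$ under the linear map $x\mapsto(\lambda(x))_{\lambda\in\Lambda_0\cup\cdots\cup\Lambda_\nu}$ converge. The range of this map is closed, so the limit is the image of some $d_\nu$, which satisfies (b) and (c). These properties make $d_1,\ldots,d_r$ linearly independent, and so $r\le n$. The requirements on $d_\nu$ are homogeneous linear equations and strict inequalities. If they are rational, they have an integer solution.
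\end{proof}

\section{Main Results}\label{sec-main}

We consider the problem
\begin{equation}\label{prob}
\hbox{minimize } f_0(x)\quad\hbox{subject to } f_i(x)\le0,\ i=1,\ldots,m,\quad x\in X,
\end{equation}
where $f_i$ has type $(P_i,Q_i)$ and $X=C\cap(\mathbb Z^{n_1}\times\re^{n-n_1})$ for a polyhedron $C$. If $n_1>0$, we assume that the rows of $C$ and the forms of all $f_i$ are rational. If $n_1=0$, so that $X=C$, the data are arbitrary. We prove the sufficient condition in Subsection~\ref{ssec-suff} and its converse in Subsection~\ref{ssec-nec}.

\subsection{A Sufficient Condition for Existence of Solutions}\label{ssec-suff}

The following proposition takes the place of the retraction $x_k\mapsto x_k-\rho d$. The constraints impose weak inequalities on the rates at which a sequence diverges. If there is no exponent relation, then the rates can be chosen anew so that all these inequalities become strict.

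\begin{proposition}\label{prop-retract}
Assume that $f_0,\ldots,f_m$ have no exponent relation of length at most $n$. Let $\{x_k\}\subset X$ satisfy $\sup_kf_i(x_k)<\infty$ for all $i$. After passing to a subsequence, there are a bounded sequence $\{y_k\}$, vectors $v(T)$ for $T\ge T_0$, and a set $J\subseteq\{0,\ldots,m\}$ such that the points $z_k(T)=y_k+v(T)$ have the following properties:
\begin{enumerate}
\item[(a)] $z_k(T)\in X$ for all $k$ and all $T\ge T_0$.
\item[(b)] For $i\notin J$, the forms of $f_i$ are bounded along $\{x_k\}$, and $f_i(z_k(T))=f_i(x_k)$.
\item[(c)] For $i\in J$ we have, as $T\to\infty$ and uniformly in $k$,
\[\frac{1+f_i^\up(z_k(T))}{f_i^\dn(z_k(T))}\to0\qquad\hbox{and}\qquad f_i(z_k(T))\to-\infty.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem-levels} to the rows of $C$ together with the forms of all $f_i$. Let $J$ be the set of indices $i$ for which some form of $f_i$ has a positive level.

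\noindent(\textit{Step 1: The functions define a graph on the levels.})
Let $i\in J$. Then $f_i^\up(x_k)+f_i^\dn(x_k)\to\infty$. By~\eqref{eq-updown} and the upper bound on $f_i(x_k)$, we have
\[f_i^\up(x_k)\le K(1+f_i^\dn(x_k)),\]
so $f_i^\dn(x_k)\to\infty$. Passing to a subsequence, we may assume that the same term of $f_i^\dn$ is the largest for all $k$. Let $\mu_i\ge1$ be the level of its form and let $q_i\in Q_i\cup\{1\}$ be its exponent. Every unbounded term of $f_i^\up$, with level $\nu$ and exponent $p\in P_i\cup\{1\}$, then satisfies
\[t_{\nu,k}^{\,p}\le K\,t_{\mu_i,k}^{\,q_i}.\]
Here $(p,q_i)\ne(1,1)$, because the linear part of $f_i$ cannot tend to both $+\infty$ and $-\infty$.

Take the vertices $1,\ldots,r$. For each such term draw an arc $\nu\to\mu_i$ of gain $q_i/p$, labeled $i$. For $1\le\nu<r$ draw also an unlabeled arc $\nu\to\nu+1$ of gain $1$. For every arc $\nu\to\mu$ of gain $\gamma$ we have
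\begin{equation}\label{eq-arc}
t_{\nu,k}\le K\,t_{\mu,k}^{\,\gamma}\qquad\hbox{for all large }k.
\end{equation}

\noindent(\textit{Step 2: Every cycle has gain larger than $1$.})
Consider a cycle of gain $\Gamma$ through a vertex $\nu$. Composing~\eqref{eq-arc} along it gives $t_{\nu,k}\le Kt_{\nu,k}^\Gamma$, and so $\Gamma\ge1$. The cycle has at most $r\le n$ arcs. At least one of them is labeled, because unlabeled arcs increase the level. All arcs with label $i$ enter the same vertex $\mu_i$, so the labels on the cycle are distinct. If $\Gamma=1$, then the pairs $(p,q_i)$ of the labeled arcs form an exponent relation of length at most $n$. Hence $\Gamma>1$.

By Lemma~\ref{lem-graph}, there are numbers $0<\sigma_1<\cdots<\sigma_r$ such that
\begin{equation}\label{eq-strict}
p\,\sigma_\nu<q_i\,\sigma_{\mu_i}
\end{equation}
for every $i\in J$ and every unbounded term of $f_i^\up$ with level $\nu$ and exponent $p$.

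\noindent(\textit{Step 3: The new rates give the required points.})
Let $N$ be the common kernel of the forms of level $0$. These forms are bounded along $\{x_k\}$, so $\operatorname{dist}(x_k,N)$ is bounded. Thus there is a bounded sequence $\{y_k\}$ with $x_k-y_k\in N$. If $n_1>0$, then $N$ is spanned by integer vectors, and we can require $x_k-y_k\in N\cap\mathbb Z^n$ as well as $d_\nu\in\mathbb Z^n$. Define
\[v(T)=\sum_{\nu=1}^r\lfloor T^{\sigma_\nu}\rfloor d_\nu .\]
By Lemma~\ref{lem-levels}(c) and the ordering of the $\sigma_\nu$, we have
\begin{equation}\label{eq-forms}
\lambda(z_k(T))=
\begin{cases}
\lambda(x_k)&\hbox{if }\lambda\in\Lambda_0,\\
(\lambda(d_\nu)+o(1))\,T^{\sigma_\nu}&\hbox{if }\lambda\in\Lambda_\nu,\ \nu\ge1,
\end{cases}
\end{equation}
as $T\to\infty$, uniformly in $k$.

A row of $C$ of level $0$ keeps its value. A row of positive level is bounded above along $\{x_k\}$, so it tends to $-\infty$. By Lemma~\ref{lem-levels}(b) and~\eqref{eq-forms}, it also tends to $-\infty$ at $z_k(T)$. Integrality is preserved by construction, and (a) follows. For $i\notin J$, all forms of $f_i$ keep their values, which gives (b).

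Let $i\in J$. By~\eqref{eq-forms}, the selected term of $f_i^\dn$ is at least $c'T^{q_i\sigma_{\mu_i}}$ at $z_k(T)$. The terms of $f_i^\up$ that are bounded along $\{x_k\}$ remain bounded, since the signs of the unbounded forms are preserved. Each of the other terms is $O(T^{p\sigma_\nu})$. Now~\eqref{eq-strict} gives the first limit in (c), and~\eqref{eq-updown} gives the second.
\end{proof}

For $u\in\re^{m+1}$, let $S(u)=\{x\in X\mid f_i(x)\le u_i,\ i=0,\ldots,m\}$.

\begin{theorem}\label{thm-main}
Assume that $f_0,\ldots,f_m$ have no exponent relation of length at most $n$. Then the following statements hold.
\begin{enumerate}
\item[(a)] For every $R>0$ there is an $M>0$ such that every nonempty set $S(u)$ with $\|u\|\le R$ contains a point of norm at most $M$.
\item[(b)] The set $\{u\mid S(u)\ne\emptyset\}$ is closed.
\item[(c)] If problem~\eqref{prob} has a finite optimal value, then it has a solution.
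\end{enumerate}
\end{theorem}

\begin{proof}
If (a) fails, there are $u^k$ with $\|u^k\|\le R$ and points $x_k\in S(u^k)$ such that $S(u^k)$ has no point of norm at most $k$. Apply Proposition~\ref{prop-retract}, and fix $T\ge T_0$ so large that $f_i(z_k(T))\le-R$ for all $i\in J$ and all $k$. Then $z_k(T)\in S(u^k)$, while the sequence $\{z_k(T)\}$ is bounded. This is a contradiction.

Part (b) follows from (a), since $X$ and the functions $f_i$ are closed. If the optimal value $f^*$ is finite, then $S(f^*+1/k,0,\ldots,0)\ne\emptyset$ for all $k$, and (c) follows from (b).
\end{proof}

Part (b) also shows that the optimal value is a lower semicontinuous function of the right-hand sides of the constraints.

For polynomials, there is no exponent relation if all $Q_i$ are empty or if all $P_i$ are empty. The first case is the theorem on convex polynomial problems in~\cite{BK}, together with its mixed-integer version (see~\cite{BM}, and~\cite{Mey} for linear problems). The second case concerns concave objectives and reverse convex constraints, as studied in~\cite{BT,Ob}. Theorem~\ref{thm-main} allows both kinds of curvature in the same problem, and in the same function. The theorem cannot be extended to all problems with one convex quadratic constraint and a quadratic objective, since these can lack a solution when integer variables are present~\cite{DS}.

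\subsection{The Condition of Theorem~\ref{thm-main} is also Necessary}\label{ssec-nec}

From now on there are no integer variables, so that $X=C$.

\begin{lemma}\label{lem-counter}
Let $2\le L=L(P,Q)<\infty$. There is a problem~\eqref{prob} with $L$ variables, $L-1$ constraints and functions of type $(P,Q)$ that has optimal value $0$ and no solution. If $P$ and $Q$ consist of even integers, then each of its functions is a difference $g-h$ of convex polynomials with $D(g)\subseteq P$ and $D(h)\subseteq Q$.
\end{lemma}

\begin{proof}
Take a relation $(p_j,q_j)$, $j=1,\ldots,L$, and read the indices modulo $L$. We claim that $p_2\ne q_1$. If $p_2=q_1\ne1$, then $(p_2,q_1)$ is a relation of length $1$. If $p_2=q_1=1$, then the first two pairs can be replaced by $(p_1,q_2)\ne(1,1)$. Both cases contradict the minimality of $L$.

Since $\prod_jp_j=\prod_jq_j$, there are numbers $\sigma_j>0$ with $p_j\sigma_j=q_j\sigma_{j+1}$ for all $j$. Denote this common value by $\eta_j$. Then $\eta_1=q_1\sigma_2\ne p_2\sigma_2=\eta_2$, so we can choose indices $\alpha$ and $\beta$ with $\eta_\alpha<\eta_\beta$. Let
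\[F_j(x)=x_j^{p_j}-x_{j+1}^{q_j},\]
where $s^p$ stands for $|s|^p$ when $p\ne1$. Consider the problem
\[\hbox{minimize }F_\alpha(x)\quad\hbox{subject to }F_\beta(x)+1\le0,\quad F_j(x)\le0\ \ (j\ne\alpha,\beta),\quad x\in[1,\infty)^L.\]
With $x_j=\tau_j^{\sigma_j}$ we have $F_j=\tau_j^{\eta_j}-\tau_{j+1}^{\eta_j}$. The constraints imply $\tau_{\alpha+1}\le\tau_{\alpha+2}\le\cdots\le\tau_\alpha$, with $\tau_\beta<\tau_{\beta+1}$. Thus $F_\alpha>0$ at every feasible point.

For $T\ge1$, put $\tau_j=T$ for $j=\alpha+1,\ldots,\beta$, and $\tau_j=(T^{\eta_\beta}+1)^{1/\eta_\beta}$ for $j=\beta+1,\ldots,\alpha$. This point is feasible. Since $\eta_\alpha<\eta_\beta$, we have
\[F_\alpha=(T^{\eta_\beta}+1)^{\eta_\alpha/\eta_\beta}-T^{\eta_\alpha}\to0\qquad\hbox{as }T\to\infty.\qedhere\]
\end{proof}

\begin{theorem}\label{thm-nec}
Let $P,Q\subseteq(0,\infty)\setminus\{1\}$, $n\ge1$ and $m\ge0$. The class of problems~\eqref{prob} with $n$ variables, $m$ constraints, a polyhedron $X$ and functions of type $(P,Q)$ has the attainment property if and only if
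\[L(P,Q)>\min\{n,m+1\}.\]
\end{theorem}

\begin{proof}
A relation among $m+1$ functions has length at most $m+1$, so sufficiency follows from Theorem~\ref{thm-main}. Conversely, let $L=L(P,Q)\le\min\{n,m+1\}$. If $L\ge2$, use Lemma~\ref{lem-counter}. If $L=1$, there is a $p\in P\cap Q$. The function $1/(1+x_1^2)$ then has type $(P,Q)$, with $A=B=|x_1|^p$, and it does not attain its infimum. In both cases we add unused variables and zero constraints as needed.
\end{proof}

\section{Implications for Convex Polynomial Constraints}\label{sec-conv}

In this section we consider the problem
\begin{equation}\label{prob-conv}
\hbox{minimize }g_0(x)-h_0(x)\quad\hbox{subject to }g_i(x)\le0,\ i=1,\ldots,m,\quad x\in C,
\end{equation}
where $h_0$ and all $g_i$ are convex polynomials and $C$ is a polyhedron. An indefinite quadratic objective carries the relation $2=2$, so Theorem~\ref{thm-main} does not apply to it. We first show that this particular relation does no harm when $m\le1$.

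\subsection{The Exceptional Degree Two}

\begin{theorem}\label{thm-two}
Let $g_0$, $h_0$ and $g$ be convex polynomials, and let $C$ be a polyhedron. Assume that
\begin{equation}\label{eq-two}
q\ne pp'\quad\hbox{for all }q\in D(h_0)\setminus\{2\},\ \ p\in D(g_0)\cup\{1,2\},\ \ p'\in D(g)\cup\{1\}.
\end{equation}
If $f=g_0-h_0$ has a finite infimum $f^*$ on $\{x\in C\mid g(x)\le0\}$, then the infimum is attained.
\end{theorem}

Condition~\eqref{eq-two} is vacuous when $f$ is the sum of a convex polynomial and an arbitrary quadratic. The case of a quadratic $f$ is the main theorem of~\cite{LLP}. Its proof also uses a reduction by parametric quadratic programming and Hoffman's bound, as we do in Steps~1 and~4.

\begin{proof}
By Lemma~\ref{lem-poly} we can write $f=\theta+\psi$. Here $\theta$ is a quadratic, and $\psi$ is a polynomial in forms $a_j$, $b_j$ with even exponents $p_j,q_j\ge4$ that satisfies
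\[cA-c^{-1}(1+B)\le\psi\le c^{-1}(1+A)-cB.\]
Similarly $g=\gamma-w$, where $w$ is a form and $\gamma$ is a polynomial in forms $\xi_j$ with exponents $r_j\in D(g)$. Up to additive constants, $\gamma$ lies between two positive multiples of $\sum_j|\xi_j|^{r_j}$.

\noindent(\textit{Step 1: We may assume that the forms have no common nonzero root.})
The functions $\psi$ and $g$ factor through the linear map $\pi=(a,b,\xi,w)$. By Lemma~\ref{lem-qp}, the value $f^*$ is the infimum of one of the functions $\theta_\alpha+\psi$ over $C_\alpha\cap\{g\le0\}$ in the range of $\pi$, and a minimizer of that function gives a minimizer of $f$. We may therefore assume that $\pi$ is injective. Suppose from now on that $f^*$ is not attained.

\noindent(\textit{Step 2: All minimizing sequences have the same direction.})
Let $\{x_k\}$ be a feasible minimizing sequence. Then $\|x_k\|\to\infty$. Consider any subsequence with $x_k/\|x_k\|\to d$. We have $d\in C_\infty$, and $\gamma(x_k)\le w(x_k)$ implies $\xi(d)=0$ and $w(d)\ge0$. Thus the ray in the direction $d$ from any feasible point is feasible.

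Let $\theta_2$ be the homogeneous part of degree two of $\theta$. Suppose that $a(d)\ne0$ or $\theta_2(d)>0$. Then $cA(x_k)+\theta(x_k)\ge c'(A(x_k)+\|x_k\|^2)$ for large $k$. Since $f(x_k)$ is bounded, there is a $K$ for which $\tilde f=A+\|\cdot\|^2-KB$ is bounded above along $\{x_k\}$. By~\eqref{eq-two}, the functions $\tilde f$ and $g$ have no exponent relation. The forms of $\tilde f$ are not all bounded along $\{x_k\}$, so Proposition~\ref{prop-retract} yields feasible points $z$ with
\[(1+A(z)+\|z\|^2)/B(z)\to0.\]
Then $f(z)\to-\infty$, which is impossible. Hence $a(d)=0$ and $\theta_2(d)\le0$. Since $f$ is bounded below on feasible rays, it follows that $b(d)=0$ and $\theta_2(d)=0$.

By Step~1 we have $w(d)>0$, and $d$ spans the kernel of $(a,b,\xi)$. So $d$ does not depend on the sequence. Rescale it so that $w(d)=1$, and write $x=u+w(x)d$ with $u\in\ker w$. Then
\[f(x)=l(u)\,w(x)+\theta(u)+\psi(u),\qquad l(u)=\langle\nabla\theta(u),d\rangle.\]
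Since $d\in C_\infty$, feasibility means that $u\in C'$ and $w(x)\ge\max\{\gamma(u),\omega(u)\}$. Here $C'\subseteq\ker w$ is a polyhedron, and $\omega$ is a maximum of finitely many affine functions, among which we include the constant $\inf\gamma$. Boundedness below gives $l\ge0$ on $C'$. Therefore
\[F(u)=l(u)\max\{\gamma(u),\omega(u)\}+\theta(u)+\psi(u)\]
has the unattained infimum $f^*$ on $C'$.

For large $k$, let $u_k$ be a minimizer of least norm of $F$ on $\{u\in C'\mid\|u\|\le k\}$. Then $F(u_k)\to f^*$ and $\|u_k\|\to\infty$. The corresponding minimizing sequence of $f$ has the direction $d$, while $\omega(u_k)=O(\|u_k\|)$. Hence
\begin{equation}\label{eq-super}
\gamma(u_k)/\|u_k\|\to+\infty,
\end{equation}
and the maximum in $F(u_k)$ equals $\gamma(u_k)$ for large $k$.

\noindent(\textit{Step 3: The terms of $B$ are negligible along $\{u_k\}$.})
In the space $\ker w$, apply Lemma~\ref{lem-levels} to $\{u_k\}$ and to the forms $a_j,b_j,\xi_j$, the linear part of $l$ and the rows of $C'$. We may also assume that $l(u_k)\to l_\infty\in[0,\infty]$ and $u_k/\|u_k\|\to e$. Let $l_*$ be the minimum of $l$ on $C'$, attained on the set $C_*$.

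Let $b_j$ have level $\nu\ge1$. For a large fixed $T$, put $e'=\sum_{\mu\ge\nu}T^\mu d_\mu$. The forms of level below $\nu$ vanish at $e'$. The others are nonzero at $e'$ and have the same sign as along $\{u_k\}$, so $e'\in C'_\infty$. On a ray $u_*+te'$ with $u_*\in C_*$, we have $B\ge c't^{q_j}$ for large $t$, while $\theta$ and $l\omega$ are $O(t^2)$. Since $F$ is bounded below on this ray, one of the following holds:
\begin{enumerate}
\item[(i)] some $a_i$ of level at least $\nu$ has $p_i\ge q_j$;
\item[(ii)] some $\xi_i$ of level at least $\nu$ has $r_i+1\ge q_j$, and $l$ does not vanish identically on the ray.
\end{enumerate}
In case (i), condition~\eqref{eq-two} gives $p_i>q_j$. In case (ii), parity and~\eqref{eq-two} give $r_i>q_j$. In that case we also have $l_\infty>0$, because either $l_*>0$ or the linear part of $l$ has a positive level. Hence
\[B(u_k)=O(1)+o\big(A(u_k)+l(u_k)\gamma(u_k)\big).\]
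As $F(u_k)$ is bounded, we obtain for large $k$
\begin{equation}\label{eq-star}
\tfrac12\,l(u_k)\gamma(u_k)+\tfrac c2\,A(u_k)+\theta(u_k)\le K.
\end{equation}

\noindent(\textit{Step 4: The case $l_\infty=0$ is impossible.})
Here $l_*=0$ and only case (i) occurs, so $\|b(u_k)\|\le K(1+\|a(u_k)\|)$. On $C_*$ we have $F=\theta+\psi\ge f^*$. Thus $\theta$ is bounded below on every fiber of $\pi'=(a,b)$ in $C_*$, and Lemma~\ref{lem-qp} gives
\[\theta(u)\ge-K(1+\|\pi'(u)\|^2)\qquad\hbox{for all }u\in C_*.\]
By~\eqref{eq-hoffman}, there are $u_k'\in C_*$ with $\|u_k-u_k'\|\le Kl(u_k)\to0$. By~\eqref{eq-super}, for large $k$,
\[|\theta(u_k)-\theta(u_k')|\le Kl(u_k)(1+\|u_k\|)\le\tfrac12\,l(u_k)\gamma(u_k).\]
Now~\eqref{eq-star} yields $A(u_k)\le K(1+\|a(u_k)\|^2)$. Since all $p_j\ge4$, the sequence $a(u_k)$ is bounded, and so are $\pi'(u_k)$ and $\pi'(u_k')$. It follows that $|\psi(u_k)-\psi(u_k')|\le Kl(u_k)$, and hence $F(u_k')\le F(u_k)$ for large $k$.

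So $\{u_k'\}$ is a minimizing sequence in $C_*$ with bounded images under $\pi'$. Consider the polyhedra $C_\alpha$ and quadratics $\theta_\alpha$ of Lemma~\ref{lem-qp} for $C_*$ and $\pi'$. Along a subsequence, these images converge in one $C_\alpha$, and the values of $\theta_\alpha+\psi$ at them tend to $f^*$. The fiber over the limit contains a point of $C_*$ with $F=f^*$, which is a contradiction.

\noindent(\textit{Step 5: The case $l_\infty>0$ is impossible.})
By~\eqref{eq-star}, we have $l(u_k)\gamma(u_k)+A(u_k)\le K\|u_k\|^2$. Hence all $a_i$, and all $\xi_i$ with $r_i\ge4$, vanish at $e$. By Step~3, so do all $b_j$. By Step~1, some $\xi_i$ with $r_i=2$ does not vanish at $e$. Therefore $\gamma(u_k)\ge c'\|u_k\|^2$, and $l(u_k)$ is bounded. Thus $l$ and $\psi$ are constant in the direction $e$. By Lemma~\ref{lem-poly}(b),
\[\gamma(u+te)=\gamma(u)+ts(u)+\kappa t^2,\qquad\theta(u+te)=\theta(u)+ts_1(u)+\kappa_1t^2,\]
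where $\kappa>0$, and $s$, $s_1$ are affine functions whose linear parts take the values $2\kappa$, $2\kappa_1$ at $e$.

Put $H=l_*s+s_1$ and $\delta=l_*\kappa+\kappa_1$. For $u\in C_*$ and large $t$, the value $F(u+te)$ equals $tH(u)+\delta t^2$ plus a constant. Since $e\in C'_\infty$, we have $\delta\ge0$, and $H\ge0$ on $C_*$ if $\delta=0$.

The direction $e$ is retractive for $C'$, so $u_k-e\in C'$ for large $k$. At these points $\gamma\ge\omega$ as well, and hence
\[F(u_k)-F(u_k-e)=(l(u_k)-l_*)(s(u_k)-\kappa)+H(u_k)-\delta .\]
We have $s(u_k)\to+\infty$. If $\delta>0$, then $H(u_k)\to+\infty$. If $\delta=0$, then $H(u_k)\ge-K(l(u_k)-l_*)$ by~\eqref{eq-hoffman}. In both cases $F(u_k-e)\le F(u_k)$ for large $k$. Since also $\|u_k-e\|<\|u_k\|$ for large $k$, this contradicts the choice of $u_k$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

The next example shows that no degree other than two is exceptional.

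\begin{example}\label{ex-quartic}
The polynomial $W(x)=(x_1x_2-1)^2+x_1^2$ has the unattained infimum $0$ on $\re^2$. Let $q\ge4$ be even and let $G(x)=M(1+\|x\|^2)^{q/2}$. We have $\nabla^2G\succeq Mq(1+\|x\|^2)I$ and $\|\nabla^2W\|\le K(1+\|x\|^2)$. So for large $M$, the polynomial $h=G-W$ is convex and satisfies $h\ge\|x\|^q$. Thus $W=G-h$ with $D(G)=D(h)=\{q\}$. \qed
\end{example}

\begin{theorem}\label{thm-convex}
Let $P$ and $Q$ be sets of positive even integers, and let $m\ge0$. Consider the class of problems~\eqref{prob-conv}, in any number of variables, with $D(g_i)\subseteq P$ for $i=0,\ldots,m$ and $D(h_0)\subseteq Q$. This class has the attainment property if and only if both of the following conditions hold:

\noindent(C1)\quad no element of $Q\setminus\{2\}$ is a product of at most $m+1$ elements of $P$;

\noindent(C2)\quad $m\le1$ or $2\notin P\cap Q$.
\end{theorem}

\begin{proof}
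Let (C1) and (C2) hold. Only the objective has a subtracted part, so an exponent relation expresses an element of $Q$ as a product of at most $m+1$ elements of $P$. If $2\notin P\cap Q$, there is no such relation, and Theorem~\ref{thm-main} applies. If $2\in P\cap Q$, then $m\le1$ and (C1) implies~\eqref{eq-two}, where we take $g=0$ if $m=0$. So Theorem~\ref{thm-two} applies.

Suppose that (C1) fails, so that $4\le q=p_1\cdots p_r$ with $r\le m+1$. For $r=1$, use Example~\ref{ex-quartic}. For $r\ge2$, take $M$ and $h$ from that example, and minimize $Mz_{r-1}^{p_r}-h(x)$ subject to the $r-1$ convex constraints
\[(1+\|x\|^2)^{p_1/2}\le z_1,\qquad z_{j-1}^{p_j}\le z_j,\quad j=2,\ldots,r-1.\]
For fixed $x$, the minimum over $z$ is $W(x)$. So the optimal value is $0$ and is not attained.

If (C2) fails, we use Example~2 of~\cite{LZ}, which minimizes $x_1^2-2x_1x_2+x_3x_4$ subject to $x_1^2\le x_3$ and $x_2^2\le x_4$. The objective is a difference of convex quadratics, and its minimum over $(x_3,x_4)$ is $W(x_1,x_2)-1$.
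\end{proof}

\section{Implications for Nonconvex Polynomial Constraints}\label{sec-nonconv}

We finally consider the problem
\begin{equation}\label{prob-dc}
\hbox{minimize }g_0(x)-h_0(x)\quad\hbox{subject to }g_i(x)-h_i(x)\le0,\ i=1,\ldots,m,\quad x\in C,
\end{equation}
where all $g_i$ and $h_i$ are convex polynomials on $\ren$ and $C$ is a polyhedron. Every polynomial problem can be written in this way. The linear constraints that define $C$ are not counted in $m$.

\begin{theorem}\label{thm-dc}
Let $P$ and $Q$ be sets of positive even integers, and let $n\ge2$ and $m\ge0$. Consider the class of problems~\eqref{prob-dc} with $D(g_i)\subseteq P$ and $D(h_i)\subseteq Q$ for all $i$.
\begin{enumerate}
\item[(a)] For $m\ge1$, the class has the attainment property if and only if there is no equality
\[p_1\cdots p_r=q_1\cdots q_s\qquad\hbox{with }p_j\in P,\ q_j\in Q,\ 1\le r,s\le\min\{n,m+1\}.\]
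\item[(b)] For $m=0$, the class has the attainment property if and only if $P\cap Q\subseteq\{2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By~\eqref{eq-L}, the condition says that $L(P,Q)>\min\{n,m+1\}$. It is sufficient by Lemma~\ref{lem-poly} and Theorem~\ref{thm-main}. If $2\le L(P,Q)\le\min\{n,m+1\}$, then Lemma~\ref{lem-counter} gives a member of the class with optimal value $0$ and no solution. If $L(P,Q)=1$, take $p\in P\cap Q$ and minimize $(x_1-x_2)^p$ subject to $x_2^p+1-x_1^p\le0$. The objective is positive on the feasible set, and it tends to $0$ along $x_1=(x_2^p+1)^{1/p}$ as $x_2\to+\infty$.

(b) Sufficiency is Theorem~\ref{thm-two} with $g=0$. Necessity follows from Example~\ref{ex-quartic}.
\end{proof}

The restriction $n\ge2$ loses nothing, since a polynomial in one variable attains a finite infimum on every closed set. Theorem~\ref{thm-dc} does not contain the cubic theorem of~\cite{ABS}, which depends on a cancellation between $g_0$ and $h_0$ that their degrees do not record.

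\begin{corollary}\label{cor-prime}
Suppose that some prime divides every element of one of the sets $\bigcup_iD(g_i)$ and $\bigcup_iD(h_i)$, and divides no element of the other. Then problem~\eqref{prob-dc} has a solution whenever its optimal value is finite, for all $n$ and $m$. With rational data, this remains true if some variables are required to be integer.
\end{corollary}

\begin{proof}
Each side of an exponent relation has a factor larger than $1$, and the prime would divide exactly one side. So there is no relation, and Lemma~\ref{lem-poly} and Theorem~\ref{thm-main} apply.
\end{proof}

For instance, the corollary applies when the $g_i$ are arbitrary convex polynomials of degree at most four and the $h_i$ are sums of sixth powers of affine functions.

\begin{example}
Let $P=\{2\}$ and $Q=\{2^k\}$ with $k\ge2$. By Theorem~\ref{thm-dc}, every problem~\eqref{prob-dc} with these degrees attains a finite optimal value if it has fewer than $k$ variables or fewer than $k-1$ nonlinear constraints. With $k$ variables and $k-1$ nonlinear constraints, this fails. \qed
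\end{example}

\begin{example}
Consider the sets $S_4$ and $S_6$ from Section~\ref{sec-intro}. Both have the asymptotic cone $\{0\}\times[0,\infty)$, and the points $(k,k^2)$ show that neither has a nonzero retractive direction. By Corollary~\ref{cor-prime} with the prime $3$, a linear function attains a finite infimum under any finite number of constraints $M_ix+z_i\in S_6$. On the other hand, consider the problem
\[\hbox{minimize }z-y\quad\hbox{subject to }(x,z)\in S_4,\quad(y,s)\in S_4,\quad(x,s+1)\in S_4.\]
Every feasible point satisfies $y^2\le x^4-1$ and $z\ge x^2$, so $z-y>0$. For $x\ge2$, the point with $z=x^2$, $s=x^4-1$ and $y=\sqrt{x^4-1}$ is feasible, and its value tends to $0$ as $x\to\infty$. Thus the optimal value is $0$ and there is no solution. \qed
\end{example}

\end{document}
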